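# Sharp Cluster-Size Thresholds for Estimator-Based Distributed Control of Linear Quadratic Mean Field Social Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the per-agent optimality loss of the distributed controller of Liang, Wang and Zhang for linear-quadratic mean field systems with finitely many clusters. Let $N_*$ be the smallest cluster size and $\rho$ the ratio of the largest size to the smallest. The loss is always at most $Ce^{C\sqrt\rho}/N_*$, and it can diverge as $N_*\to\infty$. For undirected communication graphs with all self-loops and unrestricted coupling weights, we determine its worst-case growth in $\rho$, except on the four-vertex path and on one graph of each even order. The loss is zero on complete graphs. Otherwise it has the form $e^{\Theta(\rho^\alpha)}/N_*$, where $\alpha=1/2$ if the graph contains an induced four-vertex path, and $\alpha=h/(2h+2)$ if not, with $h$ a depth parameter of the complement. The critical size ratio is therefore of order $(\log N_*)^{1/\alpha}$. The exponents $1/4$ and $1/2$ also occur when coupling is allowed only along communication edges.

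## I. Introduction

In mean field social control, a large number of agents minimize the sum of their costs. Implementable controllers are usually obtained by replacing the unavailable population averages in the centralized feedback with approximations [1]. Liang, Wang and Zhang [2] extended this method to heterogeneous clusters on a communication graph. Each cluster reads the averages of its neighbors and simulates the other averages with the optimal closed-loop model. Their Theorem 3 states a per-agent loss of $O(N_*^{-1/2})$, with no stated condition on the graph or on the relative cluster sizes.

Faster rates are known in related settings. Huang and Yang [3] obtained an $O(1/N)$ loss for one population, and Wang et al. [4] constructed decentralized strategies for a population of fixed size. The closest earlier work is that of Arabneydi and Mahajan [5]. In discrete time, they let all agents observe the same subset of the subpopulation averages, and obtained a loss inversely proportional to the sizes of the unobserved subpopulations. The recent multi-cluster theory of Braun et al. [6] assumes positive limiting proportions. To our knowledge, no earlier result determines what happens when clusters of unequal sizes observe different averages.

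Two known effects meet in that situation. A small cluster that influences a large one has a small control weight in the social cost, so its optimal gain is high, as in cheap control [7]. Also, estimators running in parallel have disagreement dynamics of their own, as Smith and Hadaegh [8] showed for vehicle formations; see [9] for the related failure of the separation principle. We quantify the combined effect. The main contributions are the following.

- For arbitrary coupling weights and any directed graph without empty neighbor sets, we characterize when the controller of [2] is asymptotically optimal for all models and all size profiles. If all self-loops are present, the graph must be complete. Thus the estimate in [2] needs a restriction on the size ratios. For bounded ratios it improves to $O(1/N_*)$.
- For arbitrary coupling weights and non-complete undirected graphs with all self-loops, we prove upper and lower bounds of the form $e^{\Theta(\rho^\alpha)}/N_*$ with the same $\alpha$. The exponent runs through $1/4,\ 1/3,\ 3/8,\ldots$ and $1/2$. The four-vertex path and one graph of each even order are excluded.
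- When coupling is confined to communication edges, we obtain the exponent for undirected graphs with all self-loops in which one cluster is adjacent to all others. Unless the graph is complete, the exponent is $1/4$ or $1/2$.

The lower bounds concern the controller of [2]. They are not bounds for all distributed controllers; see Remark 2.

Section II describes the model and the problems. Section III proves the upper bounds. Section IV constructs the examples and states the classification. Section V concludes.

*Notations:* $|\cdot|$ is the Euclidean or operator norm, and $|x|_Q^2=x^TQx$. For a block matrix $F$, $F_p$ is its $p$-th block row. The positive constants $c,C$ may change between lines. They depend on the model and the graph, but never on the cluster sizes.

## II. Problem Formulation

### A. Network topology

There are $K$ clusters, indexed by $\mathcal V=\{1,\ldots,K\}$. Cluster $q$ has $N_q$ agents. Put
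$$N=\sum_qN_q,\quad \pi_q=\frac{N_q}{N},\quad N_*=\min_qN_q,\quad \rho=\frac{\max_qN_q}{N_*},\quad\omega=\sqrt\rho .$$
Then $\pi_q\ge1/(K\rho)$.

A directed graph $\mathcal G$ specifies the set $\mathcal N_q$ of clusters that $q$ observes. Let $U_q=\mathcal V\setminus\mathcal N_q$. We call $\mathcal G$ *reflexive* if $q\in\mathcal N_q$ for all $q$, and *consistent* if
$$p\in U_q\ \Longrightarrow\ U_p=U_q. \tag{1}$$
A graph in which all $\mathcal N_q$ coincide is consistent. A reflexive graph is consistent only if it is complete.

If $\mathcal G$ is reflexive and undirected, then $U_q$ is the neighborhood of $q$ in the complement graph $\mathcal G^c$. The four-vertex path $P_4$ is self-complementary, so $\mathcal G$ has an induced $P_4$ (ignoring loops) exactly when $\mathcal G^c$ does. Graphs without an induced $P_4$ are called *cographs*.

We use the following theorem of Corneil, Lerchs and Stewart Burlingham [10]. Every cograph has a unique *cotree*. This is a rooted tree whose leaves are the vertices and whose internal nodes have at least two children each. The internal nodes are labeled "join" or "union", alternately along every path from the root. Two vertices are adjacent exactly when their lowest common ancestor is a join.

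For a cograph $\mathcal G$, let $h$ be the largest number of joins on a root-to-leaf path **in the cotree of $\mathcal G^c$**. Thus $h=0$ for the complete graph, and $h=1$ for a star with at least three vertices.

### B. Dynamics and costs

Let $y_q$ be the average state of cluster $q$, and let $z_q^K=K^{-1}\sum_pm_{qp}y_p$. As in [2], an agent $i$ of cluster $q$ has state $x_i\in\mathbb R^n$, dynamics
$$dx_i=(A_qx_i+B_qu_i+G_qz_q^K)\,dt+\Sigma_q\,dw_i,$$
and cost
$$J_i=\mathbb E\int_0^T\big(|x_i-\Gamma_qz_q^K|^2_{Q_q}+|u_i|^2_{R_q}\big)dt+\mathbb E|x_i(T)-\Gamma_qz_q^K(T)|^2_{H_q}.$$
Here $Q_q,H_q\ge0$ and $R_q>0$. The social cost is $J_{\rm soc}=\sum_iJ_i$.

**(A1)** The initial states and the standard Brownian motions $w_i$ are mutually independent. In cluster $q$, $\mathbb Ex_i(0)=\bar m_q$ and $\mathbb E|x_i(0)|^2\le C_0$.

A *model* is a choice of the horizon, dimensions, coefficients and initial laws satisfying (A1). It is kept fixed while the cluster sizes vary. A model is *edge-supported* if $m_{qp}=0$ whenever $p\in U_q$. Reference [2] calls $[m_{qp}]$ a weighted adjacency matrix, but its formulas apply to arbitrary weights. We treat both readings.

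### C. Controllers and main problems

Let $y=\mathrm{vec}(y_1,\ldots,y_K)$. Let $\mathcal A$ and $\Gamma$ have blocks $\delta_{qp}A_q+m_{qp}G_q/K$ and $m_{qp}\Gamma_q/K$, respectively. Put $D_q=B_qR_q^{-1}B_q^T$, and let $\Pi,Q,H,D,P$ be block diagonal with blocks $\pi_qI,Q_q,H_q,D_q,P_q$. With $\mathcal D=\Pi^{-1}D$, the Riccati equations are
$$-\dot P_q=P_qA_q+A_q^TP_q+Q_q-P_qD_qP_q,\qquad P_q(T)=H_q,$$
$$-\dot S=S\mathcal A+\mathcal A^TS+(I-\Gamma)^T\Pi Q(I-\Gamma)-S\mathcal DS,\qquad S(T)=(I-\Gamma)^T\Pi H(I-\Gamma). \tag{2}$$
Define
$$\bar K=\Pi^{-1}S-P,\qquad F=\mathcal DS.$$
The matrix $\bar K$ is the matrix $K^K$ of [2]. The optimal centralized controller is $\hat u_i=-R_q^{-1}B_q^T(P_qx_i+\bar K_qy)$.

The distributed controller of [2, (17)–(18)] is
$$\check u_i=-R_q^{-1}B_q^T(P_qx_i+\bar K_q\bar x^q), \tag{3}$$
where the estimate $\bar x^q$ of $y$ is given by
$$\bar x^q_p=y_p\quad(p\in\mathcal N_q),\qquad \dot{\bar x}^q_p=(\mathcal A-F)_p\bar x^q,\quad \bar x^q_p(0)=\bar m_p\quad(p\in U_q). \tag{4}$$
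Its per-agent loss is $\Delta=[J_{\rm soc}(\check u)-J_{\rm soc}(\hat u)]/N$.

**Definition 1:** Let $\alpha>0$.

- A model satisfies $(\mathrm U_\alpha)$ if $\Delta\le Ce^{C\rho^\alpha}/N_*$ for all cluster sizes.
- It satisfies $(\mathrm L_\alpha)$ if there are a cluster $\ell$ and constants $c,\rho_0$ such that $\Delta\ge e^{c\rho^\alpha}/N_*$ whenever
$$N_\ell=\rho N_*,\qquad N_q=N_*\ \ (q\ne\ell),\qquad\rho\ge\rho_0. \tag{5}$$

A graph has *exponent* $\alpha$ on a class of models if every model in the class satisfies $(\mathrm U_\alpha)$ and some model in the class satisfies $(\mathrm L_\alpha)$.

*Problem 1 (P1):* Find the graphs for which $\Delta\to0$ as $N_*\to\infty$, for every model and without restrictions on $\rho$.

*Problem 2 (P2):* Find the exponent of the other graphs.

## III. Upper Bounds on the Optimality Loss

### A. Estimation errors

Let $\xi^q=y-\bar x^q$ and $\xi=\mathrm{vec}(\xi^1,\ldots,\xi^K)$. Let $\bar w_p$ be the average of the Brownian motions of cluster $p$.

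**Lemma 1:** The loss is
$$\Delta=\sum_q\pi_q\,\mathbb E\int_0^T|\bar K_q\xi^q|^2_{D_q}\,dt. \tag{6}$$
For $p\in U_q$, we have $\xi_p^q(0)=y_p(0)-\bar m_p$ and
$$d\xi^q_p=\big[\mathcal A_p\xi^q+F_p(\xi^p-\xi^q)-D_pP_p\xi^p_p\big]dt+\Sigma_p\,d\bar w_p. \tag{7}$$
Moreover, $\xi$ stays in the subspace
$$\mathcal X=\{\xi:\ \xi^q_p=0\text{ if }p\in\mathcal N_q,\quad \xi^q=\xi^r\text{ if }U_q=U_r\}.$$

*Proof:* As in [2, Lemmas 2 and 3], the social cost is the sum of a cost of the cluster averages and a cost of the deviations from them. The deviations satisfy the same equations under both controllers, so their costs cancel.

Let $v_q$ be the average control of cluster $q$. Completing the square with (2), the per-agent cost of the averages exceeds its minimum by
$$\sum_q\pi_q\,\mathbb E\int_0^T\big|v_q+R_q^{-1}B_q^T(P_qy_q+\bar K_qy)\big|^2_{R_q}dt.$$
Substituting (3) gives (6). Under (3),
$$dy_p=(\mathcal A_py-F_p\bar x^p-D_pP_p\xi_p^p)\,dt+\Sigma_p\,d\bar w_p .$$
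Subtracting (4) gives (7). Finally, clusters with the same neighbor set solve the same equation (4), with the same inputs and initial values. ∎

**Lemma 2:** Let $g=|\mathcal D^{1/2}S|$. Then
$$\int_0^Tg^2\,dt\le C,\qquad \Delta\le C\sup_{t\le T}\mathbb E|\xi(t)|^2 .$$

*Proof:* The matrix $S$ represents the value of the deterministic problem for the averages. Comparison with the zero control, together with $\Pi\le I$, gives $0\le S\le CI$. Taking the trace in (2) and integrating gives $\int_0^T\mathrm{tr}(S\mathcal DS)\,dt\le C$, which proves the first bound. Since $P$ does not depend on the sizes, $\pi_q|D_q^{1/2}\bar K_q|^2\le2g^2+C$. The second bound follows from (6). ∎

### B. A Lyapunov function for cographs

**Lemma 3:** Let $\mathcal G$ be a reflexive undirected cograph with $h\ge1$, and let $\mu\ge1$. There is a quadratic form $V$ on $\mathcal X$ such that
$$c\mu^{2-2h}|\zeta|^2\le V(\zeta)\le C|\zeta|^2 \tag{8}$$
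and the following holds. Suppose $\tilde F=F^0+F^1$, where $F^0$ is symmetric positive semidefinite, $|F^0|\le\mu b$ and $|F^1|\le b$. Then $\dot V\le CbV$ along the vector field
$$\dot\zeta^q_p=\tilde F_p(\zeta^p-\zeta^q),\qquad p\in U_q .$$
The constants depend only on the graph.

*Proof:* Adjacency in this proof refers to $\mathcal G^c$. Put $d^{qr}=\zeta^q-\zeta^r$. The *level* of a pair $\{q,r\}$ is the largest number of joins on a downward path starting at its lowest common ancestor, that ancestor included.

For a nonadjacent pair, write $d^{qr}=d^\circ+d^\dagger$, where $d^\circ$ consists of the blocks in $U_q\cap U_r$. Summing over pairs of level at most $k$, define
$$X_k=\sum_{\rm adjacent}|d^{qr}|^2,\qquad Y_k=\sum_{\rm nonadjacent}|d^\circ|^2,\qquad Z_k=\sum_{\rm nonadjacent}|d^{qr}|^2_{F^0}.$$
A pair of level zero is nonadjacent and has $U_q=U_r$. Hence $X_0=Y_0=Z_0=0$ on $\mathcal X$.

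*Nonadjacent pairs.* Let $\{q,r\}$ be nonadjacent of level at most $k$, and write $d=d^{qr}$. Its lowest common ancestor is a union. A vertex $p\in U_q\setminus U_r$ must lie below the same child of this union as $q$. Thus $\{p,q\}$ is an adjacent pair of level at most $k$. Reflexivity gives $d_p=\zeta^q_p=d^{qp}_p$. The same argument applies with $q$ and $r$ exchanged, so $|d^\dagger|^2\le CX_k$.

For $p\in U_q\cap U_r$ we have $\dot d_p=-\tilde F_pd$. Therefore
$$\frac{d}{dt}|d^\circ|^2=-2|d|^2_{F^0}+2(d^\dagger)^TF^0d-2(d^\circ)^TF^1d\le-|d|^2_{F^0}+\mu b|d^\dagger|^2+2b|d^\circ||d|.$$
Summation gives
$$\dot Y_k\le-Z_k+Cb(\mu X_k+Y_k). \tag{9}$$

*Adjacent pairs.* Let $\{q,r\}$ be adjacent of level at most $k$, and write $d=d^{qr}$. On the support $U_q\cup U_r$ of $d$,
$$\dot d_p=-\tilde F_pd+\begin{cases}0,&p\in U_q\cap U_r,\\ \tilde F_pd^{pr},&p\in U_q\setminus U_r,\\ -\tilde F_pd^{pq},&p\in U_r\setminus U_q.\end{cases}$$
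The lowest common ancestor is now a join. A vertex $p\in U_q\setminus U_r$ must lie below the same child of this join as $r$. Thus either $p=r$, or $\{p,r\}$ is nonadjacent of level at most $k-1$. In both cases,
$$|\tilde Fd^{pr}|\le(\mu bZ_{k-1})^{1/2}+Cb(X_{k-1}+Y_{k-1})^{1/2}.$$
The case $p\in U_r\setminus U_q$ is symmetric. Since $-d^T\tilde Fd\le b|d|^2$, Young's inequality gives
$$\dot X_k\le\mu Z_{k-1}+Cb(X_k+Y_{k-1}). \tag{10}$$

Now set
$$V=\sum_{k=1}^h\mu^{2-2k}X_k+\sum_{k=1}^{h-1}\mu^{1-2k}Y_k .$$
The terms $Z_k$ from (9) and (10) cancel, and every remaining term is at most $CbV$. The upper bound in (8) is immediate. The lower bound follows from $V\ge\mu^{2-2h}X_h$ and $\zeta_p^q=d^{qp}_p$ for $p\in U_q$. ∎

### C. Bounds on the loss

**Theorem 1:** Assume (A1).

(a) On every directed graph, every model satisfies $(\mathrm U_{1/2})$.

(b) On a consistent graph, every model satisfies $\Delta\le C/N_*$ for all cluster sizes.

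(c) On a reflexive undirected cograph with $h\ge1$, every model satisfies $(\mathrm U_{h/(2h+2)})$, and every edge-supported model satisfies $(\mathrm U_{1/4})$.

*Proof:* The initial second moment of $\xi$ and the quadratic variation rate of its noise are both at most $C/N_*$.

(a) We have $|F|\le|\mathcal D^{1/2}|g\le C\omega g$. Itô's formula, Gronwall's inequality and Lemma 2 give $\mathbb E|\xi(t)|^2\le Ce^{C\omega}/N_*$. Lemma 2 then bounds $\Delta$.

(b) By (1) and Lemma 1, $\xi^p=\xi^q$ whenever $p\in U_q$. The term containing $F$ in (7) vanishes, and the other coefficients are bounded independently of the sizes. Hence $\mathbb E|\xi(t)|^2\le C/N_*$, and Lemma 2 applies.

(c) Fix $s\in[1,\omega]$ and put $\mu=\omega/s$. Let $\Theta$ be the spectral projection of $\mathcal D^{1/2}$ for the interval $(s,\infty)$. Define the constant block diagonal matrices
$$L^{-1}=\mathcal D^{1/2}\Theta+s(I-\Theta),\qquad J=s^{-1}\mathcal D^{1/2}(I-\Theta).$$
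Then $|L|\le1/s$ and $|L^{-1}|\le C\omega$. Also $L\mathcal D=(\Theta+J)\mathcal D^{1/2}$, with $|\Theta+J|\le1$ and $|J\mathcal D^{1/2}|\le s$. It follows that $LFL^{-1}=F^0+F^1$, where
$$F^0=\Theta\mathcal D^{1/2}S\mathcal D^{1/2}\Theta\ge0,\qquad F^1=s(\Theta+J)\mathcal D^{1/2}S(I-\Theta)+J\mathcal D^{1/2}S\mathcal D^{1/2}\Theta .$$
These matrices satisfy $|F^0|\le C\mu sg$ and $|F^1|\le2sg$. The matrix $\tilde{\mathcal A}=L\mathcal AL^{-1}$ satisfies $|\tilde{\mathcal A}|\le C\mu$.

Put $\zeta^q=L\xi^q$. Since $\xi_p^p=0$, (7) shows that the drift of $\zeta^q_p$ is
$$(F^0+F^1)_p(\zeta^p-\zeta^q)+\tilde{\mathcal A}_p\zeta^q .$$
Each of the two terms defines a linear map of $\mathcal X$ into itself. By Lemma 3, the first contributes at most $CsgV$ to the drift of $V(\zeta)$. By the Cauchy–Schwarz inequality for the form $V$ and by (8), the second contributes at most $CV^{1/2}\mu|\zeta|\le C\mu^hV$.

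Choose $s=\omega^{h/(h+1)}$, so that $\mu^h=s$. Then
$$\frac d{dt}\mathbb EV\le Cs(1+g)\,\mathbb EV+\frac C{N_*}. \tag{11}$$
Gronwall's inequality, (8) and Lemma 2 give $\Delta\le C\rho^Ce^{Cs}/N_*$. Since $s=\rho^{h/(2h+2)}$, the factor $\rho^C$ can be absorbed into the exponential.

If the model is edge-supported, then $\mathcal A_p\xi^p=0$. Consequently,
$$\tilde{\mathcal A}_p\zeta^q=-\tilde{\mathcal A}_p(\zeta^p-\zeta^q).$$
Choose $s=\mu=\omega^{1/2}$, and apply Lemma 3 with $F^1-\tilde{\mathcal A}$ in place of $F^1$ and with $b=Cs(1+g)$. This gives (11) with $s=\rho^{1/4}$. ∎

## IV. Lower Bounds and Asymptotic Optimality

### A. A growth estimate

All examples use the sizes (5), with $A_q=0$, $R_q=I$ and $\bar m_q=0$. Unspecified coefficients and initial states are zero. We write $z=\sum_py_p$.

A coordinate with zero initial value and zero dynamics stays zero, and so do its estimates. The subspace on which these coordinates vanish is invariant under $\mathcal A$ and contains the control directions. We may therefore compute $F$ on this subspace from the restricted control problem.

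We also take $\Sigma_q=0$. The gains do not depend on $\Sigma_q$, and independent noise adds a nonnegative term to (6). Hence every lower bound below remains valid for arbitrary $\Sigma_q$.

Two standard regulators will be used.

- For $\dot z=v$ with cost $\int(\rho z^2+v^2)dt$, the optimal control is $v=-\kappa z$, where $\kappa(t)=\omega\tanh(\omega(T-t))$.
- For $\dot z_*=z_0$, $\dot z_0=v$ with cost $\int(\rho z_*^2+v^2)dt$, it is $v=-k_1\sqrt\omega\,z_0-k_2\omega z_*$.

By rescaling time, $(k_1,k_2)$ is a function of $\sqrt\omega(T-t)$. As this argument tends to infinity, $(k_1,k_2)$ converges to the stationary gain $(\sqrt2,1)$. Thus, for large $\omega$,
$$\omega/2\le\kappa\le\omega,\qquad0\le k_1\le2,\qquad k_2\ge1/2\qquad\text{on }[0,T/2]. \tag{12}$$

**Lemma 4:** Fix $h\ge1$ and $\varepsilon>0$. Suppose $\chi(0)=1$, $\nu(0)=E_j(0)=0$, and
$$\dot\chi=E_h,\qquad\dot\nu=-k_1\sqrt\omega\,\nu+k_2\omega\chi,\qquad E_1=\varepsilon\nu,$$
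$$\dot E_j(t)=\kappa(t)\int_0^t\Lambda_j(t,t')\kappa(t')E_{j-1}(t')\,dt',\qquad2\le j\le h,$$
where the $\Lambda_j$ are continuous and $\Lambda_j(t,t')\ge\varepsilon^2e^{-\omega(t-t')}$. Then, for large $\omega$, both $\chi$ and $E_h$ are at least $\exp(c\omega^{h/(h+1)})$ on $[T/4,T/2]$.

*Proof:* We work on $[0,T/2]$. After solving the equation for $\nu$ by variation of constants, the system is a linear Volterra system with nonnegative kernels and data. By Picard iteration, all its components are nonnegative. In particular, $\chi$ is nondecreasing.

Put $\delta=\omega^{-h/(h+1)}$, so that $\omega^{-1}\le\delta\le\omega^{-1/2}$. Fix $t_0\ge0$. By (12),
$$E_1(t)\ge c\omega\delta\,\chi(t_0)\qquad\text{for }t\ge t_0+\delta.$$
Suppose $E_{j-1}\ge M$ from time $t_1$ onward. Keeping only the part of the integral over $[t-1/\omega,t]$ gives $\dot E_j(t)\ge c\omega M$ for $t\ge t_1+\delta$. Hence $E_j\ge c\omega\delta M$ from time $t_1+2\delta$ onward. By induction,
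$$E_h(t)\ge c(\omega\delta)^h\chi(t_0)\qquad\text{for }t\ge t_0+(2h-1)\delta. \tag{13}$$
Since $\omega^h\delta^{h+1}=1$, integration gives $\chi(t_0+2h\delta)\ge(1+c)\chi(t_0)$. Iterating, $\chi(T/8)\ge e^{c/\delta}$. Monotonicity of $\chi$ and (13) with $t_0=T/8$ complete the proof. ∎

### B. Inconsistent graphs

The first example contains two state coordinates whose contributions partly cancel in the true system. A cluster that observes one and simulates the other sees feedback of the wrong sign.

**Proposition 1:** Suppose $p\in U_q$, $U_p\ne U_q$ and $\ell\in\mathcal N_q$. Then some model satisfies $(\mathrm L_{1/4})$. If $\mathcal G$ is reflexive and $p\in\mathcal N_\ell$, this model can be chosen edge-supported.

*Proof:* Choose $r$ in exactly one of $U_p$ and $U_q$. Note that $p\notin\{q,\ell\}$. Other coincidences among $p,q,\ell,r$ are allowed.

Take $n=6$, scalar controls, and all coupling weights equal to $K$, so that every coupling term equals $z$. Each coordinate is nonzero in one cluster only. With subscripts now denoting coordinates, the agents obey
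$$\begin{array}{ll}\text{in cluster }p:&\dot x_1=u,\quad\dot x_2=z_1,\\ \text{in cluster }\ell:&\dot x_3=2z_1,\quad\dot x_4=z_3-2z_2,\\ \text{in cluster }q:&\dot x_5=u,\\ \text{in cluster }r:&\dot x_6=0.\end{array}$$
In cluster $r$, $x_6(0)$ has variance one. Agents of $\ell$ have running state cost $(x_3-z_2+z_6)^2$, and agents of $q$ have terminal cost $(x_5-z_4)^2$.

Under the additional hypotheses, take $r=p$. Every coupling used above then follows an edge, so the weights on non-edges can be set to zero.

The quantity $z_3-z_2+z_6$ has derivative $z_1$. The quantity $z_3-2z_2$ is constant under every control, so $z_4$ is also unaffected by the controls. The problem for the averages therefore splits into two independent problems, with optimal controls
$$v_p=-k_1\sqrt\omega\,z_1-k_2\omega(z_3-z_2+z_6),\qquad v_q=-\frac{z_5-z_4-(T-t)(z_3-2z_2)}{1+T-t}.$$
Also, $P_p=0$ and $P_q$ is diagonal.

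In this proof, let $\xi^p_j$ and $\xi^q_j$ denote the errors about $z_j$. Equation (7) gives successively $\xi_1^p=0$ and $\xi_2^p=\xi_3^p=0$, whether or not $p$ observes these coordinates. Since $\ell\in\mathcal N_q$, we have $\xi^q_3=\xi^q_4=0$. The error $\xi^q_5$ either vanishes by observation or solves a homogeneous scalar equation with zero initial value. Thus it is zero too.

By the choice of $r$, the difference $\sigma=\xi_6^q-\xi_6^p$ equals $\pm z_6(0)$. In particular, $\mathbb E\sigma^2=1/N_r\ge1/(\rho N_*)$. The remaining errors of $q$ satisfy
$$\dot\xi_1^q=-k_1\sqrt\omega\,\xi^q_1-k_2\omega(\sigma-\xi_2^q),\qquad\dot\xi_2^q=\xi_1^q .$$
Hence $\xi_1^q=-\sigma\nu$ and $\xi_2^q=\sigma(1-\chi)$, where $\chi,\nu$ are as in Lemma 4 with $h=\varepsilon=1$.

The error in the average control of $q$ is $2(T-t)\xi_2^q/(1+T-t)$. By (6) and Lemma 4, for large $\rho$,
$$\Delta\ge c\pi_q\,\mathbb E\sigma^2\int_{T/4}^{T/2}(\chi-1)^2dt\ge\frac{c\,e^{c\rho^{1/4}}}{\rho^2N_*}.$$
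Decreasing $c$ gives $(\mathrm L_{1/4})$. ∎

### C. Graphs with an induced four-vertex path

The next example needs no dynamic coupling. Its errors follow a matrix-weighted consensus equation. In contrast with the symmetric edge weights of [11], the weights here belong to vertices, and this permits instability.

**Proposition 2:** Let $\mathcal G$ be reflexive and undirected. Suppose four clusters induce $P_4$ and $\ell$ is a fifth cluster. Then a model with $n=2$ and all $G_q=0$ satisfies $(\mathrm L_{1/2})$. It is edge-supported if $\ell$ observes the four clusters.

*Proof:* Label the four clusters so that $1-2-3-4$ is their induced path in $\mathcal G^c$. Choose rank-one orthogonal projections $O_1,\ldots,O_4$ of $\mathbb R^2$ with
$$O_1+O_2=O_3+O_4=I,$$
such that the ranges of $O_2$ and $O_3$ meet at $60^\circ$. Put $W_p=O_p/2$ and $B_p=W_p^{1/2}$ for $p\le4$. Set $m_{\ell p}=K$ for these $p$, and $Q_\ell=\Gamma_\ell=I$. The initial states in cluster $1$ have covariance $I$.

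The state of cluster $\ell$ is zero, so its running cost is $|z|^2$. Since $\sum_pW_p=I$, the least value of $\sum_p|v_p|^2$ subject to $\sum_pW_p^{1/2}v_p=v$ is $|v|^2$, attained at $v_p=W_p^{1/2}v$. The optimal average controls are therefore $v_p=-\kappa W_p^{1/2}z$.

Let $\varphi^q=\sum_p\xi_p^q$ be the error of cluster $q$ about $z$. As $P_p=0$ for $p\le4$, (6) and (7) give
$$\dot\varphi^q=\kappa\sum_{p\in U_q,\ p\le4}W_p(\varphi^p-\varphi^q),\qquad\Delta=\pi_1\sum_{p\le4}\mathbb E\int_0^T\kappa^2|\varphi^p|^2_{W_p}dt. \tag{14}$$
Initially $\varphi^2=\eta:=y_1(0)$ and $\varphi^1=\varphi^3=\varphi^4=0$.

Put $d_j=\varphi^j-\varphi^{j+1}$ and $X=O_2+O_3$. With a prime denoting $(2/\kappa)\,d/dt$,
$$d_1'=-d_1+O_3d_2,\qquad d_2'=O_1d_1-Xd_2+O_4d_3,\qquad d_3'=O_2d_2-d_3 .$$
The matrix $X$ has a unit eigenvector $f$ with eigenvalue $1/2$, and
$$O_1O_3+O_4O_2=2X-X^2.$$
Let $\lambda=(\sqrt{13}-3)/4>0$, so that $\lambda^2+\frac32\lambda=\frac14$. Define
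$$\Xi=f^T\big[O_1d_1+(1+\lambda)d_2+O_4d_3\big].$$
Differentiation gives
$$\Xi'=\lambda f^T(O_1d_1+O_4d_3)+\Big(\tfrac34-\tfrac{1+\lambda}2\Big)f^Td_2=\lambda\Xi .$$
Furthermore, $\Xi(0)=f^T[(1+\lambda)I-O_1]\eta$, so $\mathbb E\,\Xi(0)^2\ge\lambda^2/N_*$. Since $\int_0^T\kappa\,dt=\log\cosh(\omega T)$,
$$\mathbb E\,\Xi(T)^2\ge\lambda^2\cosh^\lambda(\omega T)/N_* .$$

In (14), the coefficient of $\varphi^q$ is negative semidefinite. Thus
$$|\varphi^q(T)|\le|\varphi^q(0)|+\sum_{p\le4}\int_0^T|\kappa W_p\varphi^p|\,dt .$$
By the Cauchy–Schwarz inequality and $W_p^2\le W_p$, we obtain $\mathbb E\,\Xi(T)^2\le C/N_*+CT\Delta/\pi_1$. Consequently,
$$\Delta\ge\frac{c\,[\cosh^\lambda(\omega T)-C]}{T\rho N_*}, \tag{15}$$
with $c,C$ depending only on $K$. This proves $(\mathrm L_{1/2})$. ∎

**Remark 1:** Inequality (15) holds for every $\rho\ge1$ and $T>0$. In this example, $N_*\Delta$ therefore grows exponentially with the horizon even when all clusters have the same size.

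### D. Cographs

We now attain the exponent in Theorem 1(c). Each join on a path of the cotree supplies one stage of amplification, and dynamic coupling closes the stages into a loop.

**Proposition 3:** Let $\mathcal G$ be a reflexive undirected cograph with $h\ge1$ and $K>2h$. Then some model satisfies $(\mathrm L_{h/(2h+2)})$.

*Proof:* **Step 1: the active clusters.** Take a path with $h$ joins in the cotree of $\mathcal G^c$, and number these joins from the bottom. Choose leaves $a_1,b_1$ below different children of the first join. For $j\ge2$, choose $a_j$ below a child of the $j$-th join that is off the path. Choose $b_j$ below an off-path child of the union between joins $j-1$ and $j$.

In $\mathcal G^c$, the $a_j$ form a clique, the $b_j$ form an independent set, and
$$a_k\text{ is adjacent to }b_j\iff k\ge j. \tag{16}$$
Call these $2h$ clusters active. Let $\ell$ be any other cluster.

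**Step 2: the model.** The state coordinates are indexed by $*,0,1,\ldots,h$. Let $e_0,\ldots,e_h$ be the standard basis of $\mathbb R^{h+1}$, and put $\varepsilon=1/10$. Define
$$W_{a_1}=\varepsilon(e_0+e_1)(e_0+e_1)^T,$$
$$W_{a_j}=\varepsilon e_je_j^T,\qquad W_{b_j}=\varepsilon(e_{j-1}-e_j)(e_{j-1}-e_j)^T\qquad(2\le j\le h).$$
The sum of these matrices has absolute row sums at most $5\varepsilon$. Choose $W_{b_1}$ so that $\sum_pW_p=I$. Then $W_{b_1}\ge I/2$.

Take all coupling weights equal to $K$. In an active cluster $p$, coordinates $0,\ldots,h$ have drift $W_p^{1/2}u$. Coordinate $*$ has drift
$$\tfrac12z_0-\gamma(z)\ \text{ in }a_1,\qquad\tfrac12z_0+\gamma(z)\ \text{ in }b_1,\qquad\text{where }\gamma(z)=\frac{z_1}{4\varepsilon}+\frac{z_h}2 .$$
In $a_1$, its initial value has variance one. Write $\eta$ for its initial cluster average, so that $\mathbb E\eta^2=1/N_*$. Cluster $\ell$ has zero state and running cost $z_*^2+\sum_{k=1}^hz_k^2$.

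The terms $\gamma(z)$ cancel in the true aggregate, giving $\dot z_*=z_0$. As in Proposition 2, the optimal average controls are $v_p=-W_p^{1/2}\Psi z$, where
$$(\Psi z)_0=k_1\sqrt\omega\,z_0+k_2\omega z_*,\qquad(\Psi z)_k=\kappa z_k\quad(1\le k\le h).$$

**Step 3: the errors.** Put $\varphi^q=\sum_p\xi^q_p$. The errors are deterministic multiples of $\eta$, so we compute them for $\eta=1$. In coordinates $0,\ldots,h$, (7) gives
$$\dot\varphi^q=\sum_{p\in U_q,\ p\text{ active}}W_p\Psi(\varphi^p-\varphi^q),$$
with zero initial values. Define
$$d_j=\varphi^{b_1}-\varphi^{a_j},\qquad\beta_j=\varphi^{b_1}-\varphi^{b_j},\qquad M_j=I-\sum_{k>j}W_{b_k}.$$
Using (16), we obtain, in the same coordinates,
$$\dot\varphi^{b_1}=-\sum_kW_{a_k}\Psi d_k, \tag{17}$$
$$\dot\beta_j=-\sum_{k<j}W_{a_k}\Psi d_k-\sum_{k\ge j}W_{a_k}\Psi\beta_j, \tag{18}$$
$$\dot d_j=-M_j\Psi d_j+\sum_{2\le k\le j}W_{b_k}\Psi\beta_k. \tag{19}$$
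The symmetric matrix $M_j\le I$ is block diagonal with respect to the coordinates below $j$ and the coordinates from $j$ onward. Set
$$\chi=(d_1)_*,\qquad\nu=-(d_1)_0,\qquad E_k=-\varphi^{b_1}_k\quad(1\le k\le h).$$

For $j=1$, (19) gives $(d_1)_k=0$ for $k\ge1$, and
$$\dot\nu=(\Psi d_1)_0=-k_1\sqrt\omega\,\nu+k_2\omega\chi .$$
Equation (17) now gives $E_1=\varepsilon\nu$ and $\dot E_j=\varepsilon\kappa(d_j)_j$ for $j\ge2$.

Let $j\ge2$. By (18), $(\beta_j)_k=-E_k$ for $1\le k<j$, and $(\beta_j)_k=0$ for $k\ge j$. Hence
$$W_{b_j}\Psi\beta_j=\varepsilon\kappa E_{j-1}(e_j-e_{j-1}).$$
In coordinates $j,\ldots,h$, the only forcing in (19) is therefore $\varepsilon\kappa E_{j-1}e_j$. Variation of constants gives the equation for $E_j$ in Lemma 4, with
$$\Lambda_j(t,t')=\varepsilon^2e_j^T\exp\Big(-M_j\int_{t'}^t\kappa\Big)e_j\ge\varepsilon^2e^{-\omega(t-t')} .$$

It remains to compute $\chi$. Each of $a_1,b_1$ observes its own coordinate $*$ and simulates that of the other. Thus $\chi(0)=1$, and
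$$\dot\chi=\tfrac12(\varphi_0^{b_1}-\varphi_0^{a_1})-\gamma(\varphi^{b_1})-\gamma(\varphi^{a_1})=-\frac\nu2+\frac{E_1}{2\varepsilon}+E_h=E_h .$$
Here we used $\varphi_k^{a_1}=\varphi_k^{b_1}=-E_k$ for $k\ge1$. All hypotheses of Lemma 4 hold.

**Step 4: the loss.** Keep only cluster $b_1$ in (6). Since $P_{b_1}=0$ and $W_{b_1}\ge I/2$, for large $\rho$ we have
$$\Delta\ge\frac{\pi_{b_1}}{2N_*}\int_{T/4}^{T/2}\kappa^2E_h^2\,dt\ge\frac c{N_*}\exp\big(c\rho^{h/(2h+2)}\big).$$
Decreasing $c$ completes the proof. ∎

### E. Asymptotic optimality

We can now answer (P1).

**Theorem 2:** Assume (A1), and suppose every $\mathcal N_q$ is nonempty. With arbitrary coupling weights, the following are equivalent.

(i) For every model, $\Delta\to0$ along every sequence of sizes with $N_*\to\infty$.

(ii) For every model, $\Delta\le C/N_*$ for all sizes.

(iii) The graph is consistent.

If $\mathcal G$ is reflexive and strongly connected, the equivalence also holds within the edge-supported models, and (iii) means that $\mathcal G$ is complete.

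*Proof:* Theorem 1(b) gives (iii)⇒(ii), and (ii)⇒(i) is immediate. If (iii) fails, take the model of Proposition 1 with $\rho=\lceil(\log N_*)^5\rceil$. Then $\Delta\to\infty$.

A reflexive, strongly connected, non-complete graph is not transitive. It therefore contains $p,\ell,q$ with $p\in\mathcal N_\ell$, $\ell\in\mathcal N_q$ and $p\in U_q$. Since $p\notin U_p$, the edge-supported part of Proposition 1 applies. ∎

The next theorem addresses (P2). On a complete reflexive graph, $\xi=0$ and hence $\Delta=0$.

**Theorem 3:** Assume (A1), and let $\mathcal G$ be reflexive, undirected and non-complete.

(a) On the class of all models, $\mathcal G$ has exponent
$$\alpha=\begin{cases}\dfrac h{2h+2},&\text{if }\mathcal G\text{ is a cograph and }K>2h,\\[2mm]\dfrac12,&\text{if }\mathcal G\text{ contains an induced }P_4\text{ and }K>4.\end{cases}$$

(b) On the edge-supported models, $\mathcal G$ has exponent $1/4$ if it is a connected cograph. It has exponent $1/2$ if some cluster is adjacent to all four vertices of an induced $P_4$.

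(c) In each of these cases, $\Delta\to0$ for every model in the class if $N_*\to\infty$ and $\rho=o((\log N_*)^{1/\alpha})$. For some model in the class and some constant $C$, the sizes (5) with $\rho=\lceil C(\log N_*)^{1/\alpha}\rceil$ give $\Delta\to\infty$.

*Proof:* The upper bounds are Theorem 1(a) and (c). Propositions 2 and 3 give the lower bounds in (a). In (b), a connected non-complete graph has an induced three-vertex path, so Proposition 1 gives $(\mathrm L_{1/4})$. Proposition 2 gives $(\mathrm L_{1/2})$. Part (c) follows by substituting the stated values of $\rho$ into Definition 1. ∎

Step 1 of Proposition 3 shows that $K\ge2h$ always holds, and that equality determines the graph up to isomorphism. Part (a) thus omits only $P_4$ and one graph of each even order. Part (b) covers every non-complete graph with a cluster adjacent to all others, since such a cluster lies on no induced $P_4$.

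**Remark 2:** The divergence can be avoided by discarding information. Run (4) with every $\mathcal N_q$ replaced by $\bigcap_p\mathcal N_p$, which may be empty. This is the common-observation pattern of [5], and the resulting controller is admissible on the original graph. Theorem 1(b) bounds its loss by $C/N_*$ for all sizes. In the examples above, using the additional links in (4) turns this vanishing loss into a divergent one.

## V. Conclusion

The guarantee for the estimator-based controller of [2] improves to $O(1/N_*)$ when the size ratios are bounded, but a polylogarithmic imbalance can destroy asymptotic optimality. For the undirected graphs covered by Theorem 3, the critical imbalance ranges from $(\log N_*)^4$ down to $(\log N_*)^2$ and is determined by the graph. We have not determined the exponent for the exceptional graphs, for general directed graphs, or for edge-supported models on graphs such as long paths. For all of these that are reflexive, strongly connected and non-complete, Proposition 1 and Theorem 1(a) give $(\mathrm L_{1/4})$ and $(\mathrm U_{1/2})$.
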